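\documentclass[onecolumn,amsmath,amssymb,prl]{revtex4-2}
\usepackage[colorlinks=true,urlcolor=blue,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Short Proof of the Midpoint-Information Identity for Entropy Production\\
in Smooth Elliptic Diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Cho and Jeong showed that the entropy production rate of an overdamped diffusion is, up to a mean-flow term, four times the rate of mutual information between a short displacement, measured in the local diffusion metric, and the state at its temporal midpoint. We give a short proof for nonlinear, time-dependent dynamics with additive or multiplicative noise. We assume uniform ellipticity, smoothness, and moment bounds on the drift, the score, and the space and time derivatives of the noise amplitude. The bound on the time derivative is tacit in the original proof, and an example shows that it cannot simply be omitted. It\^o's formula for a Gaussian forecast of the displacement, followed by Jensen's inequality, replaces all small-time density expansions and tail estimates. The subsystem identities then follow from the chain rule.
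\end{abstract}

\maketitle

Entropy production (EP) is usually computed by comparing a process with its time reverse or, for overdamped diffusions, by averaging a quadratic form of the current velocity~\cite{seifert2005,seifert2012}. Cho and Jeong recently found a third expression, built on the mutual information (MI) between a short displacement and the state halfway through it~\cite{cho}. Given that state, the mean displacement per unit time tends to the current velocity~\cite{nelson}. If the displacement were conditionally Gaussian, their identity would follow from the weak-signal formula for Gaussian channels~\cite{guo}. The difficulty is that multiplicative noise skews each half of the displacement by as much as the signal shifts it. The proof in Ref.~\cite{cho} removes this skew with strong It\^o--Taylor expansions and an analysis of L\'evy areas. It transfers the cancellation from characteristic functions to densities through heat-kernel expansions~\cite{yang,bally}, and then bounds five error terms using two cutoffs and a sum over dyadic shells. General entropy bounds for processes with different noise are also available~\cite{brs,emz,renwang}, but they measure the size of the mismatch in the noise, whereas here a cancellation is needed. We know of no other proof of the general identity.

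Here we prove the identity without estimating any transition density. We grow the trajectory outward from its midpoint and keep a running Gaussian forecast of the final displacement. The skew then appears as a single coefficient in It\^o's formula, and that coefficient vanishes at the midpoint. Jensen's inequality turns this fact into a relative-entropy bound, from which the MI follows by two variational inequalities.

The half-step decomposition, the Gaussian comparison channel, and the discovery that the skews cancel are due to Ref.~\cite{cho}. Our forecast is the frozen-coefficient Gaussian of the classical parametrix method. The exponential weight attached to it is of the kind used to simulate diffusion bridges~\cite{delyon,schauer}. Passing from such a weight to a relative entropy by Jensen's inequality is the argument of Vaikuntanathan and Jarzynski~\cite{vj}, which is related to Yau's relative entropy method~\cite{yau}. Our contribution is to run this argument on both half-steps at once.

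\textit{Main identity}.---Let $X$ solve the It\^o equation
\begin{equation}
    \dd X_u=F(X_u,u)\,\dd u+B(X_u,u)\,\dd W_u,\qquad X_u\in\mathbb R^d,
    \label{eq:sde}
\end{equation}
where $B$ is symmetric and positive definite, and put $a=B^2=2D$. With $p$ the one-time density, the current velocity is $v=F-\nabla\cdot(Dp)/p$. The EP rate is $\sigma_t=\langle v^\intercal D^{-1}v\rangle$, where brackets average over $X_t$. For a window of length $\Delta t$ with midpoint $m=t+\Delta t/2$, define the displacement and its whitened form,
\[
    \Delta x=X_{t+\Delta t}-X_t,\qquad
    \eta=B(X_m,m)^{-1}\Delta x/\sqrt{\Delta t},
\]
and write $\mathcal I=\lim_{\Delta t\to0}I/\Delta t$ for an MI rate.

Assume that the noise is uniformly elliptic, that the process does not explode, and that $F$, $B$ and $p>0$ are smooth. Assume also that $F$, $\nabla\ln p$, $\nabla B$, $\nabla^2B$ and $\partial_uB$ have bounded moments of each order along the process. These conditions are stated precisely as H1--H3 in the Supplemental Material (SM). Then
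\begin{equation}
    \sigma_t=4\,\mathcal I(\eta;X_m)+\big|\langle D^{-1/2}v\rangle\big|^2 .
    \label{eq:main}
\end{equation}
This is the general identity of Ref.~\cite{cho}. When $B$ does not depend on position, $\eta$ is a fixed invertible linear image of $\Delta x$, and Eq.~\eqref{eq:main} becomes $\sigma_t=4\,\mathcal I(\Delta x;X_m)+\langle v\rangle^\intercal D^{-1}\langle v\rangle$.

The complete proof is in Sec.~I of the SM, and its mechanism is as follows. As a function of the half-width $s$, the difference $X_{m+s}-X_{m-s}$ is an It\^o process whose covariance rate is the \emph{sum} of the values of $a$ at the two ends. Skew is generated by the covariation of a process with its own covariance rate. The two ends are driven by independent noises and enter the displacement with opposite signs, so this covariation is a \emph{difference},
\[
    c_{ijk}=(a_{kl}\partial_la_{ij})(X_{m+s},m+s)-(a_{kl}\partial_la_{ij})(X_{m-s},m-s),
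\]
and it is zero at $s=0$. We deduce that the joint law of $(X_m,\eta)$ is within relative entropy $o(\Delta t)$ of a Gaussian channel with signal $\sqrt{\Delta t}\,B^{-1}v$.

\textit{Subsystem channels}.---Let $\Pi$ be a constant matrix with orthonormal rows, and let $\Phi$ be a measurable map from $\mathbb R^d$ to a Euclidean space. Under the same assumptions, Sec.~II of the SM gives
\begin{equation}
    4\,\mathcal I\big(\Pi\eta;\Phi(X_m)\big)
    =\operatorname{Tr}\operatorname{Cov}\Big(\E\big[\Pi\,(D^{-1/2}v)(X_t,t)\,\big|\,\Phi(X_t)\big]\Big).
    \label{eq:sub}
\end{equation}
Reference~\cite{cho} proves this for linear $\Phi$. For additive noise that is block diagonal with respect to two subsystems, it yields the self and interaction channels of that work.

\textit{Discussion}.---The argument uses one feature of the midpoint: seen from there, the past and the future start with the same noise coefficients. All errors are controlled by moments, so bounded and polynomially growing forces need no separate treatment. The bound on $\partial_uB$ is automatic for additive or time-independent noise that is smooth in the above sense. In general some such bound is needed, as the End Matter shows. Degenerate noise, and hence underdamped dynamics, lies outside our assumptions.

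\begin{thebibliography}{99}
\bibitem{seifert2005} U. Seifert, Entropy production along a stochastic trajectory and an integral fluctuation theorem, Phys. Rev. Lett. \textbf{95}, 040602 (2005).
\bibitem{seifert2012} U. Seifert, Stochastic thermodynamics, fluctuation theorems and molecular machines, Rep. Prog. Phys. \textbf{75}, 126001 (2012).
\bibitem{cho} D. Cho and H. Jeong, Exact identity linking entropy production and mutual information, arXiv:2512.24877.
\bibitem{nelson} E. Nelson, \textit{Dynamical Theories of Brownian Motion} (Princeton University Press, 1967).
\bibitem{guo} D. Guo, S. Shamai, and S. Verd\'u, Mutual information and minimum mean-square error in Gaussian channels, IEEE Trans. Inf. Theory \textbf{51}, 1261 (2005).
\bibitem{yang} N. Yang, N. Chen, and X. Wan, A new delta expansion for multivariate diffusions via the It\^o--Taylor expansion, J. Econometrics \textbf{209}, 256 (2019).
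\bibitem{bally} V. Bally and A. Kohatsu-Higa, A probabilistic interpretation of the parametrix method, Ann. Appl. Probab. \textbf{25}, 3095 (2015).
\bibitem{brs} V. I. Bogachev, M. R\"ockner, and S. V. Shaposhnikov, Distances between transition probabilities of diffusions and applications to nonlinear Fokker--Planck--Kolmogorov equations, J. Funct. Anal. \textbf{271}, 1262 (2016).
\bibitem{emz} R. Eldan, D. Mikulincer, and A. Zhai, The CLT in high dimensions: quantitative bounds via martingale embedding, arXiv:1806.09087.
\bibitem{renwang} P. Ren and F.-Y. Wang, Bi-coupling method and applications, arXiv:2302.13500.
\bibitem{delyon} B. Delyon and Y. Hu, Simulation of conditioned diffusion and application to parameter estimation, Stochastic Process. Appl. \textbf{116}, 1660 (2006).
\bibitem{schauer} M. Schauer, F. van der Meulen, and H. van Zanten, Guided proposals for simulating multi-dimensional diffusion bridges, Bernoulli \textbf{23}, 2917 (2017).
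\bibitem{vj} S. Vaikuntanathan and C. Jarzynski, Dissipation and lag in irreversible processes, Europhys. Lett. \textbf{87}, 60005 (2009).
\bibitem{yau} H.-T. Yau, Relative entropy and hydrodynamics of Ginzburg--Landau models, Lett. Math. Phys. \textbf{22}, 63 (1991).
\bibitem{dupuis} P. Dupuis and R. S. Ellis, \textit{A Weak Convergence Approach to the Theory of Large Deviations} (Wiley, 1997), Lemma 1.4.3.
\bibitem{friedman} A. Friedman, \textit{Stochastic Differential Equations and Applications}, Vol.~1 (Academic Press, 1975), Chap.~5.
\bibitem{hp} U. G. Haussmann and E. Pardoux, Time reversal of diffusions, Ann. Probab. \textbf{14}, 1188 (1986).
\bibitem{nwj} X. Nguyen, M. J. Wainwright, and M. I. Jordan, Estimating divergence functionals and the likelihood ratio by convex risk minimization, IEEE Trans. Inf. Theory \textbf{56}, 5847 (2010).
\end{thebibliography}

\section*{End Matter}

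\section*{A. Why the time derivative of the noise must be controlled}

The following example is not used in the proof. It satisfies the conditions A1--A5 listed in Ref.~\cite{cho}, but $\partial_uB$ grows very fast in space and Eq.~\eqref{eq:main} fails.

Take $d=2$, $t=0$ and $F=-x$, and let $p$ be the standard Gaussian density. Let $0\le\chi\le1$ be smooth, equal to $1$ on the unit disc, and supported in the open disc of radius $2$. With $z_n=(4n,0)$ and $\Omega_n=e^{n^3}$, set
\[
    \psi=p\sum_{n\ge n_0}\frac{\chi(x-z_n)}{(4n)^2}\cos\Omega_nu,
    \qquad
    a=2\,\mathrm{Id}+\frac1p
    \begin{pmatrix}\partial_{22}\psi&-\partial_{12}\psi\\-\partial_{12}\psi&\partial_{11}\psi\end{pmatrix}.
\]
On the $n$th disc, $a=\operatorname{diag}\big(2,\,2+\chi(x-z_n)\cos\Omega_nu\big)+O(1/n)$. For large $n_0$, therefore, $a$ is smooth and uniformly elliptic, and each of its spatial derivatives is bounded. The matrix built from $\psi$ has zero divergence. Hence the process started from $p$ keeps this density, with $v=0$ and $\sigma_t=0$.

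Now let $\Delta t=2\pi/\Omega_n$ and $E_n=\{|X_m-z_n|\le\frac12\}$. By Lemma S1 below, whose proof does not use H3, both half-steps have drift $-x$ and bounded noise. Given $E_n$, they stay in the unit disc about $z_n$ with probability tending to one. On that disc $a_{22}=2+\cos\Omega_nu+O(1/n)$, which tends to $1$ at the midpoint and has time average tending to $2$. So the second component of $\eta$ converges in law to $\mathcal N(0,2)$ given $E_n$, whereas unconditionally it converges to $\mathcal N(0,1)$. Data processing and the lower semicontinuity of relative entropy give, for large $n$,
\[
    I(\eta;X_m)\ \ge\ \mathbb P(E_n)\,\KL\big(P_{\eta|E_n}\|P_\eta\big)\ \ge\ e^{-9n^2}.
\]
Thus $I(\eta;X_m)/\Delta t\to\infty$ along this sequence.

\newpage
\setcounter{secnumdepth}{3}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\theHequation}{S\arabic{equation}}

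\section*{Supplemental Material}

\section{Proof of the main identity}

After fixing notation and assumptions, we write the displacement as an It\^o process in Sec.~I.C. We compare it with a Gaussian channel in Sec.~I.D and compute the MI in Sec.~I.E.

\subsection{Notation and standard tools}

\noindent\textbf{$\bullet$ Half-steps.} Put $h=\Delta t/2$ and $\eps=\sqrt{\Delta t}$. For $0\le s\le h$ and a function $G(x,u)$, write
\[
    X_s^\pm=X_{m\pm s},\qquad G_s^\pm=G(X_{m\pm s},m\pm s),\qquad G_m=G(X_m,m).
\]
The signal is $S=B_m^{-1}v_m$. Repeated indices are summed, and $\phi_\Sigma$ is the density of $\mathcal N(0,\Sigma)$.

\medskip
\noindent\textbf{$\bullet$ Orders of magnitude.} Let $\|\cdot\|_k$ be the $L^k$ norm of a random variable. We write $Z=O(\delta)$ if $\|Z\|_k\le C_k\delta$ for every finite $k$, with $C_k$ independent of $h$ and of the time variables. By H\"older's inequality such bounds can be multiplied.

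\medskip
\noindent\textbf{$\bullet$ Tools.} Besides basic It\^o calculus and elementary properties of MI, we use two textbook facts. The first is the Donsker--Varadhan formula for probability measures on a Euclidean space~\cite{dupuis},
\begin{equation}
    \KL(P\|Q)=\sup_f\big\{\E_Pf-\ln\E_Qe^f\big\},
    \label{s:dv}
\end{equation}
where $f$ may range over either the bounded measurable or the bounded continuous functions. The second is Kolmogorov's backward equation~\cite{friedman}. Suppose the drift and noise amplitude of a diffusion have compact support in space and are continuous together with two spatial derivatives. Then for $g\in C_c^\infty$, the function $w(x,u)=\E[g(X_{u_2})|X_u=x]$ is a classical solution of $\partial_uw+Lw=0$ for $u<u_2$, where $L$ is the generator.

\subsection{Assumptions}

The following hold on a fixed compact interval $J$ that contains all the windows $[t,t+\Delta t]$.

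\medskip
\noindent\textbf{(H1) Ellipticity.} The eigenvalues of $B$ lie between two positive constants.

\medskip
\noindent\textbf{(H2) Regularity.} The functions $F$, $B$ and $p$, their first two spatial derivatives, and $\partial_uB$ and $\partial_up$ are continuous on $\mathbb R^d\times J$. The density $p$ is positive, and the solution of Eq.~\eqref{eq:sde} does not explode.

\medskip
\noindent\textbf{(H3) Moments.} Evaluated at $(X_u,u)$, each of $F$, $\nabla\ln p$, $\nabla B$, $\nabla^2B$ and $\partial_uB$ is $O(1)$ for $u\in J$.

\medskip
These conditions cover the setting of Ref.~\cite{cho}, with its smoothness understood jointly in $(x,u)$ and its bounds uniformly in time. There, H3 comes from polynomial growth of the coefficients and finite moments of $X_u$, under either alternative of its assumption A5. Polynomial growth of $\partial_uB$ is not on its list of assumptions. It is used, however, in the polynomial bound on the It\^o--Taylor remainder in Sec.~I.D of its supplement, since that remainder contains $\partial_uB$. By the End Matter, the identity is false if $\partial_uB$ is left unrestricted.

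Note that H1 and H3 give $v(X_u,u)=O(1)$.

\subsection{Time reversal and the two half-steps}

The first lemma is the usual time-reversal formula. We include the duality argument of Ref.~\cite{hp}, so that no global Lipschitz condition has to be assumed.

\medskip
\noindent\textbf{Lemma S1 (two-sided dynamics).} There are a filtration $(\G_s)_{0\le s\le h}$ with $\G_0=\sigma(X_m)$, and a $2d$-dimensional Wiener process $(W^+,W^-)$ in that filtration, such that $X^\pm$ are adapted and
\begin{equation}
    \dd X_s^+=F_s^+\dd s+B_s^+\dd W_s^+,\qquad
    \dd X_s^-=(F-2v)_s^-\,\dd s+B_s^-\dd W_s^-.
    \label{s:two}
\end{equation}

\textit{Proof.} Let $L=F\cdot\nabla+\frac12a_{ij}\partial_{ij}$ and $\bar L=L-2v\cdot\nabla$. The Fokker--Planck equation is $\partial_up=L^*p$, and the product rule gives $L^*(fp)-fL^*p=p\bar Lf$.

Fix $f,g\in C_c^\infty$ and $u_1<u_2$ in $[t,m]$. Multiply $F$ and $B$ by a smooth cutoff equal to $1$ on a ball of radius $n$ that contains the support of $f$. Let $w_n$ solve the backward equation of the resulting diffusion, with terminal value $g$ at time $u_2$. Then
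\[
    \frac{\dd}{\dd u}\int w_nfp=\int w_n\big[fL^*p-L^*(fp)\big]=-\int w_n\,p\,\bar Lf .
\]
Since $X$ does not explode, $w_n(X_u,u)\to\E[g(X_{u_2})|X_u]$ boundedly. Integrating in $u$ and letting $n\to\infty$ gives
\[
    \E\Big[g(X_{u_2})\Big(f(X_{u_1})-f(X_{u_2})-\int_{u_1}^{u_2}\bar Lf(X_u,u)\,\dd u\Big)\Big]=0 .
\]
The inner bracket thus has mean zero given $X_{u_2}$, and by the Markov property also given $(X_u)_{u\ge u_2}$. So $X^-$ solves the martingale problem for $\bar L$. By L\'evy's characterization, the process $W^-$ defined by Eq.~\eqref{s:two} is a Wiener process in the filtration of $X^-$. That filtration is independent of $W_s^+=W_{m+s}-W_m$. Let $\G_s$ be generated by $X^-$ and $W^+$ up to time $s$. The strong solution $X^+$ is adapted to it. $\square$

\medskip
Define the centered displacement $Y_s=X_s^+-X_s^--2s\,v_m$. Then
\begin{equation}
    \eta=\eps S+\eps^{-1}B_m^{-1}Y_h,\qquad
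    \dd Y_s=\beta_s\,\dd s+B_s^+\dd W_s^+-B_s^-\dd W_s^-,
    \label{s:Y}
\end{equation}
with $\beta_s$ given below, and $Y$ has covariance rate $\alpha_s=a_s^++a_s^-$. By It\^o's formula and H3, $B^\pm$ and $\alpha$ are It\^o processes whose drift and noise coefficients are $O(1)$. Let $\gamma$ be the drift of $\alpha$, and write the quadratic covariations as
\[
    \dd[\alpha_{ij},Y_k]=c_{ijk}\,\dd s,\qquad \dd[\alpha_{ij},\alpha_{kl}]=\kappa_{ijkl}\,\dd s .
\]
All of $\beta$, $\gamma$, $c$ and $\kappa$ are $O(1)$. We need the explicit form of only two of them:
\begin{equation}
    \beta_s=F_s^+-F_s^-+2(v_s^--v_m),\qquad
    (c_s)_{ijk}=(a_{kl}\partial_la_{ij})_s^+-(a_{kl}\partial_la_{ij})_s^- .
    \label{s:cancel}
\end{equation}
Both are sums of differences $G(X_u,u)-G(X_{u'},u')$, with $u,u'$ in the window, $G$ continuous, and $G(X_u,u)=O(1)$. Continuity of paths and uniform integrability make $u\mapsto G(X_u,u)$ continuous in $L^2$. Hence
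\begin{equation}
    \omega:=\sqrt h+\sup_{s\le h}\big(\|\beta_s\|_2+\|c_s\|_2\big)\longrightarrow0\qquad(h\to0).
    \label{s:omega}
\end{equation}

\subsection{Gaussian forecast and relative entropy}

The vector $N=(W_h^+-W_h^-)/\eps$ is standard Gaussian and independent of $X_m$. The comparison channel is $\eta^G=\eps S+N$.

\medskip
\noindent\textbf{Lemma S2 (Gaussian channel).} Under H1--H3,
\begin{equation}
    K:=\KL\big(P_{X_m,\eta}\,\|\,P_{X_m,\eta^G}\big)=O(h\omega).
    \label{s:K}
\end{equation}

\textit{Proof.} Throughout, $0\le s\le r<h$ and $\tau=h-s$.

\medskip
\noindent\textbf{$\bullet$ Step 1. The forecast.} From time $s$ on, drop the drift and freeze the noise amplitudes:
\[
    \hat Y_s=Y_s+B_s^+(W_h^+-W_s^+)-B_s^-(W_h^--W_s^-).
\]
Given $\G_s$, this variable has the density $q_s(y)=\phi_{\tau\alpha_s}(y-Y_s)$. The Burkholder--Davis--Gundy inequality gives first $B_{s'}^\pm-B_s^\pm=O(\sqrt\tau)$ for $s\le s'\le h$, and then
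\begin{equation}
    Y_h-\hat Y_s=\int_s^h\beta_{s'}\,\dd s'+\sum_\pm\pm\int_s^h(B_{s'}^\pm-B_s^\pm)\,\dd W_{s'}^\pm=O(\tau).
    \label{s:euler}
\end{equation}
Applying this at $s$ and at $r$ shows that $\hat Y_r-\hat Y_s=O(\tau)$. Also $\eta^G=\eps S+\eps^{-1}B_m^{-1}\hat Y_0$, so by Eq.~\eqref{s:Y} an invertible change of variables gives
\begin{equation}
    K=\KL\big(P_{X_m,Y_h}\,\|\,P_{X_m,\hat Y_0}\big).
    \label{s:KY}
\end{equation}

\medskip
\noindent\textbf{$\bullet$ Step 2. It\^o's formula.} Differentiating $\phi_\Sigma$ with respect to $\Sigma$ in a symmetric direction $M$ is the same as applying $\frac12M_{ij}\partial_{ij}$. Moreover $\dd(\tau\alpha_s)=-\alpha_s\dd s+\tau\,\dd\alpha_s$. For fixed $y$, the It\^o drift of $q_s(y)$ is therefore
\begin{equation}
    \Big[-\beta_i\partial_i+\tfrac12\alpha_{ij}\partial_{ij}
    +\tfrac12(\tau\gamma_{ij}-\alpha_{ij})\partial_{ij}
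    -\tfrac{\tau}{2}c_{ijk}\partial_{ijk}
    +\tfrac{\tau^2}{8}\kappa_{ijkl}\partial_{ijkl}\Big]q_s(y)
    =:V_s(y)\,q_s(y),
    \label{s:ito}
\end{equation}
where the derivatives act on $y$. The two terms in $\alpha_{ij}\partial_{ij}$ cancel. Put $z=(y-Y_s)/\sqrt\tau$ and $H_n(z)=(-\nabla)^n\phi_{\alpha_s}(z)/\phi_{\alpha_s}(z)$. By H1, the entries of $H_n$ are polynomials in $z$ with uniformly bounded coefficients. With a dot for full contraction,
\begin{equation}
    V_s(y)=\frac{1}{\sqrt\tau}\Big(\beta_s\cdot H_1(z)+\tfrac12\,c_s\cdot H_3(z)\Big)
    +\tfrac12\,\gamma_s\cdot H_2(z)+\tfrac18\,\kappa_s\cdot H_4(z).
    \label{s:V}
\end{equation}

\medskip
\noindent\textbf{$\bullet$ Step 3. The residual has small mean.} By Eq.~\eqref{s:ito}, $V_sq_s$ is a combination of $y$-derivatives of $q_s$. It integrates to zero, so $\E V_s(\hat Y_s)=0$. At $y=\hat Y_s$ we have $z=O(1)$. Moving $y$ to $\hat Y_r$ changes $z$ by $O(\sqrt\tau)$, by Step 1, and hence changes each $H_n(z)$ by $O(\sqrt\tau)$. This offsets the factor $1/\sqrt\tau$ in Eq.~\eqref{s:V}, and the Cauchy--Schwarz inequality gives
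\begin{equation}
    \big|\E V_s(\hat Y_r)\big|\le C\big(\|\beta_s\|_2+\|c_s\|_2+\sqrt\tau\big)\le C\omega .
    \label{s:mean}
\end{equation}

\medskip
\noindent\textbf{$\bullet$ Step 4. Jensen's inequality.} For each $y$, Eq.~\eqref{s:ito} shows that $q_r(y)\exp\big(-\int_0^rV_s(y)\dd s\big)$ is a positive local martingale in $r$, and thus a supermartingale:
\[
    \E\Big[q_r(y)\,e^{-\int_0^rV_s(y)\dd s}\,\Big|\,X_m\Big]\le q_0(y).
\]
Multiply by $e^{f(X_m,y)}$, with $f$ bounded and continuous, integrate over $y$, and take expectations. The polynomials $V_s$ with $s\le r$ are $\G_r$-measurable, and $q_r$ is the density of $\hat Y_r$ given $\G_r$. Tonelli's theorem therefore yields
\[
    \E\exp\Big[f(X_m,\hat Y_r)-\int_0^rV_s(\hat Y_r)\,\dd s\Big]\le\E\,e^{f(X_m,\hat Y_0)} .
\]
By Jensen's inequality and Eq.~\eqref{s:mean},
\[
    \E f(X_m,\hat Y_r)-\ln\E\,e^{f(X_m,\hat Y_0)}\le\int_0^r\E V_s(\hat Y_r)\,\dd s\le Ch\omega .
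\]
Let $r\uparrow h$, so that $\hat Y_r\to Y_h$ by Eq.~\eqref{s:euler}, and take the supremum over $f$. Equations~\eqref{s:dv} and~\eqref{s:KY} give $K\le Ch\omega$. $\square$

\subsection{From relative entropy to the identity}

Equation~\eqref{s:Y} gives $\|\E[\eta|X_m]-\eps S\|_2\le C\eps\omega$, and Eq.~\eqref{s:euler} at $s=0$ gives $\eta=N+O(\eps)$. So for any vector $R=O(1)$ that is a function of $X_m$, the variable $\zeta=\eps R\cdot\eta$ satisfies
\begin{equation}
    \E\zeta=\eps^2\,\E[R\cdot S]+O(\eps^2\omega),\qquad
    \E\zeta^2=\eps^2\,\E|R|^2+O(\eps^3).
    \label{s:moments}
\end{equation}
In this subsection we take $R=S-\bar S$ with $\bar S=\E S$, so that $\E[R\cdot S]=\E|R|^2=\E|S|^2-|\bar S|^2$.

\medskip
\noindent\textbf{$\bullet$ Step 1. Upper bound.} For every law $Q$ we have $I(\eta;X_m)\le\KL(P_{X_m,\eta}\|P_{X_m}\otimes Q)$, since the difference is $\KL(P_\eta\|Q)$. Choose $Q=\mathcal N(\eps\bar S,\mathrm{Id})$. Lemma S2 and Eq.~\eqref{s:moments} give
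\begin{equation}
    I(\eta;X_m)\le K+\E\ln\frac{\phi_{\mathrm{Id}}(\eta-\eps S)}{\phi_{\mathrm{Id}}(\eta-\eps\bar S)}
    =K+\E\zeta-\frac{\eps^2}{2}\E|R|^2
    =\frac{\eps^2}{2}\E|R|^2+O(\eps^2\omega).
    \label{s:upper}
\end{equation}

\medskip
\noindent\textbf{$\bullet$ Step 2. Lower bound.} Let $\E'$ be expectation under $P_{X_m}\otimes P_\eta$, so that $\E'\zeta=0$. By the Cauchy--Schwarz inequality, which involves only the marginals, both $\E|\zeta|^3$ and $\E'|\zeta|^3$ are $O(\eps^3)$. Let $\theta$ be $\zeta$ clipped to $[-\frac12,\frac12]$. For all real $\zeta$,
\[
    |\theta-\zeta|+\big|\ln(1+\theta)-\zeta+\tfrac12\zeta^2\big|\le C|\zeta|^3 .
\]
Use $f=\ln(1+\theta)$ in Eq.~\eqref{s:dv}, together with $\ln(1+x)\le x$ as in Ref.~\cite{nwj}:
\begin{equation}
    I(\eta;X_m)\ge\E\ln(1+\theta)-\E'\theta
    =\E\zeta-\tfrac12\E\zeta^2+O(\eps^3)
    =\frac{\eps^2}{2}\E|R|^2+O(\eps^2\omega).
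    \label{s:lower}
\end{equation}

\medskip
\noindent\textbf{$\bullet$ Step 3. The limit.} The two bounds agree up to $O(\omega\,\Delta t)$, and $\omega\to0$. By the $L^2$ continuity used for Eq.~\eqref{s:omega}, $S$ converges in $L^2$ to $(B^{-1}v)(X_t,t)$, where $B^{-1}=D^{-1/2}/\sqrt2$. Therefore
\[
    4\,\mathcal I(\eta;X_m)=2\lim_{h\to0}\big(\E|S|^2-|\E S|^2\big)
    =\sigma_t-\big|\langle D^{-1/2}v\rangle\big|^2 ,
\]
which is Eq.~\eqref{eq:main}. $\square$

\section{Proofs of the subsystem identities}

\subsection{Partial observations: Eq.~(\ref{eq:sub})}

Let $Z=\Phi(X_m)$. Split the projected signal $\tilde S=\Pi^\intercal\Pi S$ into the parts
\[
    R_1=\E[\tilde S|Z]-\E\tilde S,\qquad R_2=\tilde S-\E[\tilde S|Z].
\]
They are $O(1)$ and orthogonal in $L^2$, and $\E[R_i\cdot S]=\E|R_i|^2$. By data processing, Lemma S2 remains true for $\Pi\eta$ and $\Pi\eta^G$. The chain rule and the computation in Eq.~\eqref{s:upper} then give
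\begin{equation}
    I(\Pi\eta;Z)+I(\Pi\eta;X_m|Z)=I(\Pi\eta;X_m)
    \le\frac{\eps^2}{2}\big(\E|R_1|^2+\E|R_2|^2\big)+O(\eps^2\omega).
    \label{s:chain}
\end{equation}

Now apply the argument of Eq.~\eqref{s:lower} to each term on the left, with $\zeta=\eps R_i\cdot\eta=\eps\,\Pi R_i\cdot\Pi\eta$. For the first term, $\zeta$ is a function of $(Z,\Pi\eta)$, and the reference law makes these two variables independent. For the second, the reference law makes $X_m$ and $\Pi\eta$ conditionally independent given $Z$. Both reference laws preserve the marginals, and $\E'\zeta=0$ because $\E R_1=0$ and $\E[R_2|Z]=0$. The $i$th term is thus at least $\frac12\eps^2\E|R_i|^2-C\eps^2\omega$. Equation~\eqref{s:chain} forces both bounds to be tight, so
\begin{equation}
    I(\Pi\eta;Z)=\frac{\Delta t}{2}\operatorname{Tr}\operatorname{Cov}\big(\E[\Pi S|Z]\big)+O(\omega\,\Delta t).
    \label{s:partial}
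\end{equation}

It remains to let $m\to t$. Put $G=\Pi B^{-1}v$. The mean of $G(X_u,u)$ is continuous in $u$, and
\[
    \E\big|\E[G(X_u,u)|\Phi(X_u)]\big|^2
    =\sup_\psi\int\Big(2\,\psi(\Phi(x))\cdot G(x,u)-|\psi(\Phi(x))|^2\Big)p(x,u)\,\dd x .
\]
Restricting to $|\psi|\le M$ lowers the supremum by at most $\E|G(X_u,u)|^4/M^2\le C/M^2$, as one sees by setting the optimal $\psi$ to zero where its norm exceeds $M$. As $u\to t$, the functions $p$ and $Gp$ converge pointwise and their $L^1$ norms converge. By Scheff\'e's lemma they converge in $L^1$, so the integral converges uniformly over $|\psi|\le M$. The covariance in Eq.~\eqref{s:partial} therefore has trace tending to its value at time $t$, which proves Eq.~\eqref{eq:sub}. $\square$

An arbitrary nonzero linear image $T\eta$ is covered as well. It carries the same information as $\Pi\eta$ when the rows of $\Pi$ form an orthonormal basis of the row space of $T$.

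\subsection{Self and interaction channels}

Let $D$ be independent of position and block diagonal with respect to a subsystem $A$ and its complement $\bar A$. Let $\Pi$ select the coordinates of $A$, so that $\Pi\eta$ is a fixed invertible linear image of $\Delta x_A$. Write $\tilde v_A=\E[v_A|X_t^A]$ and $\sigma_A^{\rm mf}=\langle v_A\rangle^\intercal D_A^{-1}\langle v_A\rangle$. Taking $\Phi(x)=x$ and $\Phi(x)=x_A$ in Eq.~\eqref{eq:sub} gives
\[
    \langle v_A^\intercal D_A^{-1}v_A\rangle=4\,\mathcal I(\Delta x_A;X_m)+\sigma_A^{\rm mf},
    \qquad
    \langle\tilde v_A^\intercal D_A^{-1}\tilde v_A\rangle=4\,\mathcal I(\Delta x_A;X_m^A)+\sigma_A^{\rm mf}.
\]
Subtracting and using the chain rule, we obtain
\[
    \big\langle(v_A-\tilde v_A)^\intercal D_A^{-1}(v_A-\tilde v_A)\big\rangle
    =4\,\mathcal I\big(\Delta x_A;X_m^{\bar A}\,\big|\,X_m^A\big).
\]
These are the local, self, and interaction EP rates in Eqs.~(5) and (6) of Ref.~\cite{cho}.

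\end{document}
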